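# A SHORT PROOF OF THE LARGE BANDWIDTH RISK EXPANSION IN LOCAL LIKELIHOOD DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park, Lee, Kim, Park and Eguchi (2004) expanded the bias and variance of linearised local likelihood density estimators as the bandwidth $h$ tends to infinity. The setting is a regular, compactly supported parametric model, and a true density within $L_2$ distance $O(n^{-(1+\alpha)/2})$ of it for some $\alpha>-1$. We give a shorter proof, with the same constants and remainders. The variance is obtained to order $n^{-1}h^{-4}$ from an expansion of the estimating function to order $h^{-2}$ only, and the correction function is never differentiated. For the scaled estimator, one constant can depend on which of two mutually transposed matrices is used in the linearisation. We give the expansion for both.

*Key words and phrases.* Density estimation, local likelihood, large bandwidth, influence function.

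## 1. Introduction

A local likelihood density estimator fits a parametric model separately at each point, weighting the observations by a kernel. Its bandwidth $h$ interpolates between nonparametric smoothing and ordinary maximum likelihood. Versions of the method are due to Copas (1995), Loader (1996) and Hjort and Jones (1996). Eguchi and Copas (1998) placed them in one class, indexed by a correction function $\xi$, and studied large bandwidths near the model. Park, Kim and Jones (2002) treated small bandwidths.

The main result of Park, Lee, Kim, Park and Eguchi (2004), cited below as Park et al., concerns a regular, compactly supported model and a true density that approaches it in $L_2$. They showed that, as $n,h\to\infty$, the risk of the linearised estimator has the expansion

$$
\nu_0+\frac{\tau_0}{n}-\kappa_2\frac{\nu_1}{h^2}-\kappa_2\frac{\tau_1}{nh^2}+\kappa_2^2\frac{\tau_2}{nh^4}. \tag{1.1}
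$$

Their proof is the only one we know. It expands $\xi$ to second order, and then expands an information matrix, its inverse and a covariance matrix to order $h^{-4}$. These expansions are multiplied out, and all terms involving the second order coefficients of $\xi$ and of the kernel cancel. The bias requires a separate analysis of the Jacobian of the estimating equation, which involves the derivative of $\xi$.

In this paper the cancelling terms are never produced. We subtract the influence function of maximum likelihood from that of local likelihood. The difference has order $h^{-2}$, and an exact identity shows that its covariance with the score contains a factor that vanishes on the model. Expanding one square then gives the three variance terms of (1.1). For the bias, unbiasedness of the estimating function at *every* parameter value replaces the Jacobian calculation.

The tools are classical. Orthogonality between an efficient estimator and its difference from a competitor is familiar from Hausman (1978, Lemma 2.1), and (3.4) below is a version of it under misspecification. The use of Brouwer's theorem to locate a root of a likelihood equation appears in Aitchison and Silvey (1958). Park et al. use unbiasedness at the limiting parameter value, and they use a projection inequality to determine the sign of $\tau_2$ after computing it. None of their results is assumed here.

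Section 2 gives the assumptions and two lemmas. Section 3 states and proves the risk expansions. Section 4 shows by an example that the transposition mentioned in the abstract matters. The second lemma is proved in the appendix.

## 2. Preliminaries

Let $X_1,\dots,X_n$ be independent with density $g=g_n$ on $\mathbb R^d$, and let $f(\cdot,\theta)$, $\theta\in\Theta\subset\mathbb R^p$, be the model. Dots denote derivatives in $\theta$, and $u_\theta=\dot f(\cdot,\theta)/f(\cdot,\theta)$ is the score. Expectations under $g$ and $f(\cdot,\theta)$ are written $E$ and $E_\theta$.

For an estimation point $x$, put $k(t)=K((x-t)/h)$ and

$$
\psi_\theta=k\,u_\theta-\xi(k,E_\theta k)\,m_\theta,\qquad m_\theta=E_\theta(ku_\theta),\qquad \eta_\theta=\psi_\theta-u_\theta .
$$

The local likelihood equation is $\sum_i\psi_\theta(X_i)=0$. Let $\theta_h(x)$ solve $E\psi_\theta=0$, and let $\theta_\infty$ solve $Eu_\theta=0$. Write

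$$
f_h(x)=f(x,\theta_h(x)),\qquad f_\infty=f(\cdot,\theta_\infty),\qquad a(x)=\dot f(x,\theta_\infty),
$$

and set $E_\infty=E_{\theta_\infty}$ and $E_{g-f_\infty}=E-E_\infty$. An omitted parameter always means $\theta_\infty$; in particular $\xi$ alone means $\xi(k,E_\infty k)$. Define the symmetric matrices

$$
I_0=E(uu^T),\qquad D=-E(\ddot f/f),\qquad I_\infty=I_0+D=-E\dot u .
$$

Finally let $q(t)=|x-t|^2$, $Y=q/E_\infty q$ and $\varepsilon=n^{-(1+\alpha)/2}$, where $\alpha>-1$. The norms $\|\cdot\|_r$ refer to Lebesgue measure on the set $\mathcal X$ in (A5), and $w\ge0$ is the weight function in the risk.

**Assumptions.**

(A1) The function $\xi$ is measurable, is continuous in its second argument on $(0,1)$, and satisfies $E_\theta\,\xi(k,E_\theta k)=1$ for all $\theta$. For a continuous function $\xi_0$ and a constant $c>\sup_{n}\sup_{x,t\in\mathcal X}Y$, we have $\xi(1-yz,1-z)\to\xi_0(y)$ as $z\downarrow0$, uniformly for $0\le y\le c$.

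(A2) $K(t)=1-\kappa_2|t|^2+o(|t|^2)$ as $t\to0$, with $\kappa_2>0$.

(A3) $\|g-f_\infty\|_2=O(\varepsilon)$.

(A4) For large $n$ and $h$, the equation $E\psi_\theta=0$ has at most one solution.

(A5) The densities $g$ and $f(\cdot,\theta)$ vanish outside a fixed compact set $\mathcal X$, on which $f(\cdot,\theta)>0$ almost everywhere.

(A6) The function $f$ and its $\theta$-derivatives up to order three are continuous on $\mathcal X\times\Theta$.

(A7) The second $\theta$-derivatives of the score are bounded on $\mathcal X\times\Theta$.

(A8) The point $\theta_\infty$ stays in a compact subset of the interior of $\Theta$, and $I_0^{-1}$, $\|u\|_4$, $\|\dot u\|_2$ and $w$ are bounded.

Conditions (A1)–(A7) correspond to those with the same labels in Park et al. The first two are weaker than theirs, since we need no second order term in $\xi$ or $K$ and no derivative of $\xi$ or $\xi_0$.

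We have also written out what their argument uses tacitly. The sign of $\kappa_2$ and the size of $c$ are needed to apply (A1) at all. Their (A7) presupposes a common support. Condition (A8) makes the expansions uniform in $n$ and turns (A3) into bounds on expectations, such as their $D=O(\varepsilon)$. Its two norm bounds follow from (A6) if $f>0$ throughout $\mathcal X$, but they also allow unbounded scores, as in beta families.

All limits are taken as $n\to\infty$ and $h\to\infty$, with no relation between the two. All order symbols are uniform for $x\in\mathcal X$ and for $\theta$ in the ball

$$
B=\{\theta:|\theta-\theta_\infty|\le\varepsilon/h\}.
$$

By (A3) and the Cauchy–Schwarz inequality, any function $\phi$ satisfies

$$
|E_{g-f_\infty}\phi|\le C\varepsilon\|\phi\|_2,\qquad E|\phi|^2\le C\|\phi\|_4^2. \tag{2.1}
$$

Differentiating $\int f=1$ gives $\int\dot f=0$ and $\int\ddot f=0$. Hence $D=-E_{g-f_\infty}(\dot u+uu^T)$, and so

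$$
D=O(\varepsilon),\qquad I_\infty^{-1}=I_0^{-1}+o(1). \tag{2.2}
$$

Also $E_\theta u_\theta=0$, while $E_\theta\psi_\theta=0$ by (A1). Therefore

$$
E_\theta\eta_\theta=0\quad\text{for every }\theta. \tag{2.3}
$$

The only expansion of the estimating function that we need is its leading term. Put

$$
\mu=E_\infty(qu),\qquad Z=qu-\xi_0(Y)\mu,\qquad Z_U(x)=a(x)^TI_0^{-1}Z,
$$

and note that $\|Z\|_4=O(1)$.

**Lemma 1.** *Under (A1)–(A8), $\|h^2\eta_\theta+\kappa_2Z\|_2\to0$ uniformly for $\theta\in B$, and $\|h^2\eta+\kappa_2Z\|_4\to0$.*

**Proof.** By (A2), $1-k=\kappa_2h^{-2}q\{1+o(1)\}$ uniformly on $\mathcal X$. Hence, by (A6),

$$
z:=1-E_\theta k=\kappa_2h^{-2}\{E_\infty q+o(1)\}.
$$

Since $f_\infty$ is bounded, $E_\infty q$ is bounded away from zero. Thus $y:=(1-k)/z$ is nonnegative and equals $Y+o(1)$. Apply (A1) to $\xi(k,E_\theta k)=\xi(1-yz,1-z)$, and use $m_\theta=\int(k-1)\dot f(\cdot,\theta)$. This gives, uniformly on $\mathcal X$,

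$$
\xi(k,E_\theta k)=\xi_0(Y)+o(1),\qquad h^2m_\theta=-\kappa_2\mu+o(1). \tag{2.4}
$$

Substitution in $\eta_\theta=(k-1)u_\theta-\xi(k,E_\theta k)m_\theta$ yields

$$
|h^2\eta_\theta+\kappa_2Z|\le o(1)(1+|u|)+C|u_\theta-u|.
$$

The last term is zero at $\theta_\infty$. On $B$ it is at most $C(1+|\dot u|)\varepsilon/h$ by (A7). Both claims now follow from (A8). ∎

**Lemma 2.** *Under (A1)–(A8), $\theta_h(x)$ exists for large $n$ and $h$, and*

$$
f_h(x)-f_\infty(x)=-\kappa_2h^{-2}E_{g-f_\infty}Z_U(x)+o(\varepsilon h^{-2}).
$$

The proof is in the appendix.

## 3. Risk analysis

The theorems of Park et al. concern the linearised estimator

$$
\tilde f_h=f_h+V_h,\qquad V_h(x)=a(x)^TJ^{-1}\,\frac1n\sum_{i=1}^n\{\psi(X_i)-E\psi\}.
$$

Their Lemma 3 motivates this definition, but it plays no part in the theorems and we do not reprove it. The matrix $J$ is defined in their (2.12) as

$$
I_h=E(kuu^T)+D-E(\xi u)\,m^T=E(u\psi^T)+D. \tag{3.1}
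$$

The $h^{-2}$ term in their expansion (3.8), however, is that of the transpose $I_h^T$. We therefore treat both $J=I_h$ and $J=I_h^T$.

To include the scaled estimator, define two linear operators on functions of $x$:

$$
L_U\phi=\phi,\qquad L_S\phi=\phi-f_\infty\int\phi .
$$

Both fix $a$, because $\int a=0$. The scaled estimator is $\tilde g_h=g_h+L_SV_h$, where $g_h=f_h/\int f_h$. The bias and variance components are

$$
b_U=\int(f_h-g)^2w,\qquad b_S=\int(g_h-g)^2w,\qquad v_j=E\int(L_jV_h)^2w\quad(j=U,S).
$$

Put $Z_S=L_SZ_U$ and $U(x)=a(x)^TI_0^{-1}DI_0^{-1}u$. For $j=U,S$, let

$$
\begin{aligned}
\nu_0&=\int(f_\infty-g)^2w, &\qquad \tau_0&=\int a^TI_\infty^{-1}I_0I_\infty^{-1}a\;w,\\
\nu_{1,j}&=2\int(E_{g-f_\infty}Z_j)(f_\infty-g)\,w, &\qquad \tau_{1,j}&=2\int E(Z_jU)\,w,
\end{aligned}
$$

$$
\tau_{2,j}=\int\{EZ_j^2-E(Z_ju^T)I_0^{-1}E(uZ_j)\}\,w .
$$

Thus $\nu_0$ and $\tau_0/n$ are the integrated squared bias and the integrated sandwich variance of maximum likelihood.

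**Theorem 1.** *Assume (A1)–(A8), and let $J$ be either $I_h$ or $I_h^T$. As $n\to\infty$ and $h\to\infty$,*

$$
\begin{aligned}
b_U&=\nu_0-\kappa_2\frac{\nu_{1,U}}{h^2}+o\Big(\frac1{n^{1+\alpha}h^2}\Big),\\
v_U&=\frac{\tau_0}{n}-\kappa_2\frac{\tau_{1,U}}{nh^2}+\kappa_2^2\frac{\tau_{2,U}}{nh^4}+o\Big(\frac1{n^{3/2+\alpha/2}h^2}+\frac1{nh^4}\Big).
\end{aligned}
$$

The coefficient of $\tau_{2,U}$ is $\kappa_2^2$, as in the last display of the proof in Park et al.; the square is missing from the statement in the text available to us.

For the second theorem, define

$$
e=E_{g-f_\infty}\{\xi_0(Y)u\},\qquad \Omega=\mu e^T-e\mu^T,\qquad
\tau_*=2\Big(\int a^TI_0^{-1}\Omega\Big)I_0^{-1}\Big(\int af_\infty w\Big).
$$

**Theorem 2.** *Assume (A1)–(A8). If $J=I_h^T$, the expansions of Theorem 1 hold with the subscript $S$ in place of $U$. If $J=I_h$, they hold with the further replacement of $\tau_{1,S}$ by $\tau_{1,S}+\tau_*$.*

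The constant $\tau_*$ does not appear in Park et al. It vanishes if $p=1$. It also vanishes if $\xi_0$ is constant, as it is for the U-version $\xi\equiv1$ and the T-version $\xi(y,z)=y/z$. Section 4 shows that it cannot be omitted in general.

**Proof of Theorems 1 and 2.** Since $\mathcal X$ and $f_\infty$ are bounded, $L_j$ preserves every estimate that is uniform in $x$. By Minkowski's inequality, this includes estimates in $L_2(g)$.

*Bias.* Put $\delta_U=f_h-f_\infty$ and $\delta_S=g_h-f_\infty=L_S\delta_U/(1+\int\delta_U)$. Lemma 2 gives, for both values of $j$,

$$
\delta_j=-\kappa_2h^{-2}E_{g-f_\infty}Z_j+o(\varepsilon h^{-2})=O(\varepsilon h^{-2}).
$$

Insert this in $b_j=\nu_0+2\int\delta_j(f_\infty-g)w+\int\delta_j^2w$ and use (A3). The result is $b_j=\nu_0-\kappa_2\nu_{1,j}h^{-2}+o(\varepsilon^2h^{-2})$, as claimed.

*Variance for $J=I_h^T$.* By (3.1), $J=I_\infty+H$ with $H=E(\eta u^T)$. Lemma 1, with (2.1)–(2.3), gives

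$$
H=-\kappa_2h^{-2}E(Zu^T)+o(h^{-2}),\qquad E\eta=O(\varepsilon h^{-2}),\qquad J^{-1}=I_0^{-1}+o(1).
$$

Consider the two influence functions and their difference,

$$
\varphi=a^TJ^{-1}(\psi-E\psi),\qquad \varphi_\infty=a^TI_\infty^{-1}u,\qquad \Delta=\varphi-\varphi_\infty .
$$

The variable $L_jV_h$ is an average of $n$ independent copies of the centred variable $L_j\varphi=\varphi_\infty+L_j\Delta$. Hence

$$
nv_j=\tau_0+2\int E(\varphi_\infty L_j\Delta)\,w+\int E(L_j\Delta)^2w. \tag{3.2}
$$

From $\psi=u+\eta$, $Eu=0$ and $I_\infty-I_0=D$ we obtain two exact identities:

$$
\Delta=a^TJ^{-1}(\eta-E\eta-HI_\infty^{-1}u), \tag{3.3}
$$

$$
E(\Delta u^T)=a^TJ^{-1}(H-HI_\infty^{-1}I_0)=a^TJ^{-1}HI_\infty^{-1}D. \tag{3.4}
$$

Replace $\eta$, $H$ and the inverse matrices by their leading terms, recall that $D=O(\varepsilon)$, and apply $L_j$. This gives

$$
\begin{aligned}
L_j\Delta&=-\kappa_2h^{-2}\{Z_j-E(Z_ju^T)I_0^{-1}u\}+o(h^{-2})\quad\text{in }L_2(g),\\
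E\{(L_j\Delta)u^T\}&=-\kappa_2h^{-2}E(Z_ju^T)I_0^{-1}D+o(\varepsilon h^{-2}).
\end{aligned}
$$

By the first line, the last term of (3.2) is $\kappa_2^2\tau_{2,j}h^{-4}+o(h^{-4})$. Multiplying the second line on the right by $I_\infty^{-1}a$ shows that the middle term is $-\kappa_2\tau_{1,j}h^{-2}+o(\varepsilon h^{-2})$. Since $\varepsilon/n=n^{-3/2-\alpha/2}$, this is the required expansion.

*Passage to $J=I_h$.* By (3.1),

$$
I_h^T-I_h=E(\xi u)\,m^T-m\,E(\xi u)^T .
$$

We claim that $E$ may be replaced here by $E_{g-f_\infty}$. This is trivial if $m=0$. Otherwise, note that by (A1) the function $\theta\mapsto E_\theta\,\xi(k,E_\infty k)$ is constant on the level set $\{\theta:E_\theta k=E_\infty k\}$. By the Lagrange multiplier rule, its gradient $E_\infty(\xi u)$ at $\theta_\infty$ is a multiple of the gradient $m$ of $E_\theta k$. This proves the claim.

Now (2.1) and (2.4) give

$$
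I_h^T-I_h=\kappa_2h^{-2}\Omega+o(\varepsilon h^{-2}),\qquad\Omega=O(\varepsilon).
$$

Changing $J$ from $I_h^T$ to $I_h$ therefore adds to $\varphi$ the term

$$
a^TI_h^{-1}(I_h^T-I_h)(I_h^T)^{-1}(\psi-E\psi)=\kappa_2h^{-2}a^TI_0^{-1}\Omega I_0^{-1}u+o(\varepsilon h^{-2})
$$

in $L_2(g)$. As $L_j\varphi=a^TI_0^{-1}u+o(1)$ in $L_2(g)$, the resulting change in $nv_j$ is

$$
2\kappa_2h^{-2}\int L_j(a^TI_0^{-1}\Omega)\,I_0^{-1}a\;w+o(\varepsilon h^{-2}).
$$

For $j=U$ the integrand is zero, because $\Omega$ is antisymmetric. For $j=S$ only the second term of $L_S$ survives, and it contributes $-\kappa_2\tau_*h^{-2}$. ∎

**Remark 1.** The proof explains the form of the constants. The constant $\tau_{2,j}$ is the integrated mean square of the residual of $Z_j$ after projection on the score. The constant $\tau_{1,j}$ arises from the factor $D$ in (3.4), which measures the failure of the information identity. Second order coefficients of $K$ and $\xi$ could affect the $h^{-4}$ term only through the middle term of (3.2), where they are multiplied by $D=o(1)$.

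## 4. A two-parameter example

This section is not needed for the proofs. It shows that the two cases of Theorem 2 differ.

Let $\mathcal X=[-1,1]$, and let $T_r$ be the Legendre polynomials, orthonormal for the uniform density and with positive leading coefficients. Take

$$
f(t,\theta)=\tfrac12\exp\{\theta_1T_1(t)+\theta_2T_2(t)-\Lambda(\theta)\},\qquad g=\tfrac12(1+\varepsilon T_4),
$$

where $\Lambda$ normalises $f$ and $\Theta$ is a ball about zero. Use $K(t)=e^{-t^2}$ and the C-version $\xi(y,z)=(1-y)/(1-z)$, for which $\xi_0(y)=y$. Let $w$ be the indicator of $[-\frac12,\frac12]$.

Then $\theta_\infty=0$, $u=(T_1,T_2)^T$, $a=u/2$, and $I_0$ is the identity up to $O(\varepsilon)$. Only (A4) needs checking. We have $E\psi_\theta=-\dot\Lambda(\theta)+E\eta_\theta$, where $\Lambda$ is strongly convex on $\Theta$ and

$$
\eta_\theta=(1-k)\{\nabla_\theta\log E_\theta(1-k)-u_\theta\}
$$

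has $\theta$-derivative $O(h^{-2})$. Thus $-E\psi_\theta$ is strictly monotone for large $h$, and (A4) holds.

By orthogonality, there are positive constants $c_i$ such that

$$
\mu=(-c_1x,\;c_2)^T,\qquad e=\Big(0,\;\frac{c_3\,\varepsilon}{x^2+1/3}\Big)^T,\qquad
\Omega_{12}=-\Omega_{21}=-\frac{c_1c_3\,\varepsilon x}{x^2+1/3}.
$$

Since $T_1$ is a positive multiple of $x$, and $T_2$ is even and negative on $[-\frac12,\frac12]$,

$$
\int a^T\Omega=(0,\,-c_4\varepsilon),\qquad \int af_\infty w=(0,\,-c_5)^T .
$$

Hence $\tau_*=2c_4c_5\varepsilon+O(\varepsilon^2)$. With $h=1/\varepsilon$, the term $\kappa_2\tau_*/(nh^2)$ has exact order $\varepsilon^3/n$, whereas the remainder in Theorem 2 is $o(\varepsilon^3/n)$. So the scaled variance formula of Park et al. holds for the matrix $I_h^T$ that their proof expands, but in general requires the term $\tau_*$ if their (2.12) is read literally.

## Appendix

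**Proof of Lemma 2.** By (2.3), for every $\theta\in B$,

$$
E\psi_\theta=Eu_\theta+E_{g-f_\infty}\eta_\theta+\int\eta_\theta\{f_\infty-f(\cdot,\theta)\}.
$$

By (A7), the first term is $-I_\infty(\theta-\theta_\infty)+O(\varepsilon^2h^{-2})$. By Lemma 1 and (2.1), the second is $-\kappa_2h^{-2}E_{g-f_\infty}Z+o(\varepsilon h^{-2})$. By Lemma 1 and (A6), the third is $O(h^{-2}\cdot\varepsilon/h)$. Consequently, uniformly on $B$,

$$
T(\theta):=\theta+I_\infty^{-1}E\psi_\theta=\theta_\infty-\kappa_2h^{-2}I_0^{-1}E_{g-f_\infty}Z+o(\varepsilon h^{-2}). \tag{A.1}
$$

The right side is within $O(\varepsilon h^{-2})$ of $\theta_\infty$, so $T$ maps $B$ into itself for large $n$ and $h$. The map $T$ is continuous by dominated convergence, since $\psi_\theta$ is continuous in $\theta$ and $|\psi_\theta|\le C(1+|u|+|\dot u|)$ on $B$.

Brouwer's theorem states that a continuous map of a closed Euclidean ball into itself has a fixed point. A fixed point of $T$ solves $E\psi_\theta=0$, so it is $\theta_h(x)$ by (A4). Thus $\theta_h(x)$ equals the right side of (A.1). The lemma follows because, by (A6),

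$$
f_h(x)-f_\infty(x)=a(x)^T\{\theta_h(x)-\theta_\infty\}+O(\varepsilon^2h^{-4}).\qquad∎
$$
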